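\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\emin}{\mathfrak{e}_{\min}}
\newcommand{\emax}{\mathfrak{e}_{\max}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\Id}{\mathrm{Identity}}

\begin{document}

\title{Expressive Power of Adding Floating-Point Constants:\\ A Sharp Threshold for Transferability and Width-One Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universality proofs for floating-point neural networks use maps of the form $x\mapsto x\oplus c_1\oplus\cdots\oplus c_n$, which add a fixed list of constants to the input.
In exact arithmetic such a map is a translation, but with rounding it is known to realize two-valued step functions.
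We ask which other functions it realizes.
For a format with $p$ mantissa bits, we prove a threshold at $(p+O(1))2^{p+1}$ that does not depend on the exponent range.
Consider a nondecreasing function between nonnegative floats, away from underflow and overflow, and count its values up to the point beyond which it is the identity.
The function is obtained by adding constants if this count is at most $(p-6)2^{p+1}$, and only if it is at most $(p+3)2^{p+1}+1$.
Both signs can be allowed for numbers that use less than half of the mantissa.
In particular, every nondecreasing function on the finite float16 numbers is computed exactly by adding float32 constants, and the same holds for float32 and float64.
We also determine asymptotically how many monotone data points a width-one network of unbounded depth can memorize: $(p+O(1))2^{p+1}$ for the identity activation and $(p+O(1))2^{p}$ for $\relu$.
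The upper bounds allow arbitrary weights, while the lower bounds hold with all weights equal to one.
\end{abstract}

\section{Introduction}

Rounding errors give neural networks expressive power that they do not have in exact arithmetic.
Foerster \cite{foerster} and Murphy \cite{murphy} demonstrated that nominally linear floating-point operations can carry out nonlinear computations.
A general theory has since been developed.
Floating-point networks represent arbitrary floating-point functions on large domains, for $\relu$ and step activations \cite{relu24} and for general activations \cite{icml25}.
These results extend to interval semantics \cite{cav25} and to gradients computed by automatic differentiation \cite{ad26}.
Park, Hwang, Lee, and Park \cite{source} extended them to arbitrary reduction orders and inexact activation implementations.

The constructions in \cite{icml25,source} rest on a relation called \emph{transferability}.
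One tuple of floats is transferable to another if adding the same list of constants to each entry, with rounding after every addition, turns the first tuple into the second.
The central lemma of \cite{source} on this relation states that $(-2^{\emax},y,y^+,2^{\emax})$ is transferable to $(x_1,x_1,x_2,x_2)$ for $x_1<x_2$, under mild bounds on the magnitudes.
Thus adding constants can implement a threshold.
Richer functions are then assembled from many thresholds computed in parallel.
Other universality results likewise keep several intermediate values at once.
Examples are the completeness of straight-line programs over $\oplus$ and $\otimes$ \cite{cav25}, and the result that the minimum width of universal $\relu$ networks on $\F^d$ is between $2d$ and $2d+4$ \cite{width26}.

This leaves open the power of the relation itself: \emph{which tuples are transferable to which?}
Rounded addition preserves order, so only nondecreasing maps can occur.
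To our knowledge, the existing general results prescribe at most two distinct output values.
Going further requires a different argument.
The input is read once, there is no second register, and an addition meant to move one point also acts on all the others.
Two points that are rounded to the same float can never be separated again.

\subsection{Contribution}

Our first contribution is a criterion for transferability between nonnegative floats that are away from underflow and overflow.
We associate a \emph{rank} with each nondecreasing map.
Rank at most $(p+3)2^{p+1}+1$ is necessary (Theorem~\ref{thm:nec}), and rank at most $(p-6)2^{p+1}$ is sufficient (Theorem~\ref{thm:suf}).
In float32, this raises the number of output values that can be prescribed from two to more than $2.8\times10^8$.

Our second contribution concerns numbers of both signs.
Here no criterion in terms of rank alone can have a comparable threshold: there are twelve floats that cannot be moved at all without merging two of them (Lemma~\ref{lem:jam}).
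Such obstructions disappear for numbers that use less than half of the mantissa (Theorem~\ref{thm:signed}).
Consequently, a float32 accumulator that only adds constants can evaluate any nondecreasing float16 function, such as the correctly rounded $\tanh$ (Corollary~\ref{cor:mixed}).

Our third contribution is the asymptotically exact memorization capacity of width-one identity and $\relu$ networks on monotone data (Theorem~\ref{thm:width}).
To leading order, the biases alone achieve this capacity, and freedom in the weights adds nothing.

The proofs start from a pair of additions that shifts all floats of one exponent by one place and returns the other points in use to where they were.
Commutators of these shifts then move individual points.
Adding and subtracting a constant to isolate a rounding error is a classical device (see, e.g., \cite{rump}), and \cite{icml25,source} use absorption of small constants to move one of two points.
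We also use the known fact that moves between neighbors generate the nondecreasing maps of a finite chain \cite{aizenstat,howie}.
Our lists of constants have length polynomial in $|\F|$, and we do not optimize this length.
We also leave open the exact additive constant between $p-6$ and $p+3$.

\section{Preliminaries}

\subsection{Floating-Point Arithmetic}

We use the model of \cite{source}.
Let $\F$ be the set of finite binary floats, including subnormals, with $p$ mantissa bits after the leading bit and $q$ exponent bits.
There is a single zero.
The extreme exponents are $\emin=-2^{q-1}+2$ and $\emax=2^{q-1}-1$.
The smallest positive float is $\omega=2^{\emin-p}$, and the largest is $\Omega=(2-2^{-p})2^{\emax}$.
The successor and predecessor of $x$ are $x^+$ and $x^-$.
The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest float, with ties to even and overflow to $\pm\infty$.
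Throughout, we assume
\[
7\le p\le 2^{q-1}-3,
\]
which covers bfloat16, float16, float32, and float64.

The sufficient conditions concern the sets
\[
\D=\{0\}\cup\{x\in\F:2^{\emin+7}<|x|\le2^{\emax-2}\},\qquad \D_+=\D\cap[0,\infty).
\]
We write $\C$ for the set of \emph{coarse} elements of $\D$, namely those whose mantissa bits after the first $\lfloor(p-1)/2\rfloor$ are zero.

\subsection{Transferability}

\begin{definition}[Transfer]
Let $X\subset\F$. A map $f:X\to\F$ is a \emph{transfer} if there exist $c_1,\dots,c_n\in\F$ such that
\[
f(x)=(\cdots((x\oplus c_1)\oplus c_2)\cdots)\oplus c_n\qquad\text{for all }x\in X.
\]
\end{definition}

Transfers are nondecreasing and closed under composition.
In \cite{source}, the constants are products $w\otimes\sigma(c)$ for an activation $\sigma$, and the sum follows a prescribed reduction order, that is, a prescribed binary tree for each number of summands.
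A tree with one variable leaf adds the constant values of the sibling subtrees along the path from that leaf to the root, so it computes a transfer.
Conversely, a transfer can be placed along a long path of any sufficiently large tree, with zeros at the unused leaves \cite{source}.
Hence our necessary conditions apply to transferability for every activation and reduction order.
Our sufficient conditions apply for every reduction order whenever $1\in\sigma(\F)$.

\subsection{Width-One Networks}

A \emph{width-one $\sigma$ network} is a map $\phi_d\circ\sigma\circ\cdots\circ\sigma\circ\phi_1$, where $\phi_\ell(x)=(w_\ell\otimes x)\oplus c_\ell$ with $w_\ell,c_\ell\in\F$, and the depth $d$ is arbitrary.
The \emph{monotone capacity} $\kappa(\sigma)$ is the largest $m\le|\D_+|$ such that these networks represent every nondecreasing function from an $m$-element subset of $\D_+$ to $\D_+$.

\section{Main Results}

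We give the necessary conditions in Section~\ref{sec:nec}, the sufficient conditions in Section~\ref{sec:suf}, and the consequence for networks in Section~\ref{sec:width}.

\subsection{Necessary Conditions for Transferability}\label{sec:nec}

The identity on $\F$ is a transfer, so the number of values of a map is not an obstruction by itself.
What matters is the number of values at the scales where the map acts.

\begin{definition}[Rank]
Suppose that $f:X\to\F$ is not the identity, and let $\mu$ be the maximum of $|x|$ and $|f(x)|$ over all $x\in X$ with $f(x)\ne x$.
The \emph{rank} of $f$ is $r(f)=|f(X\cap[-\mu,\mu])|$.
The identity has rank zero.
\end{definition}

\begin{theorem}\label{thm:nec}
For every $X\subset\F$, every transfer $f:X\to\F$ satisfies $r(f)\le(p+3)2^{p+1}+1$.
\end{theorem}

The proof is in Section~\ref{pf:nec}.
There are also two obstructions of constant size, one caused by underflow and one by the presence of both signs.
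They are proved in Section~\ref{pf:jam}.

\begin{lemma}\label{lem:jam}
Every injective transfer on $\{0,\omega,2\omega,3\omega\}$ is an exact translation.
Moreover, there is a twelve-element set $Z=-Z\subset\D$ on which the only injective transfer is the identity.
\end{lemma}

\subsection{Sufficient Conditions for Transferability}\label{sec:suf}

On $\D_+$, where neither obstruction arises, Theorem~\ref{thm:nec} has a converse with the same leading term.

\begin{theorem}\label{thm:suf}
Let $X\subset\D_+$ and let $f:X\to\D_+$ be nondecreasing.
If $r(f)\le(p-6)2^{p+1}$, then $f$ is a transfer.
\end{theorem}

No separation between inputs or between outputs is assumed, and $X$ may be all of $\D_+$.
For example, in float32 the correctly rounded square root on all floats in $[2^{-32},2^{32}]$ is a transfer.
The map $x\mapsto2x$ is a transfer on the floats in $[2^{-16},2^{16}]$, but by Theorem~\ref{thm:nec} it is not a transfer on those in $[2^{-27},2^{27}]$.

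Coarse numbers may have either sign.

\begin{theorem}\label{thm:signed}
Let $f:X\to\F$ be nondecreasing with at most $(p-6)2^{p+1}$ values.
Suppose that each of $X$ and $f(X)$ is contained in $\D_+$ or in $\C$.
Then $f$ is a transfer.
\end{theorem}

Theorems~\ref{thm:suf} and~\ref{thm:signed} are proved in Section~\ref{pf:suf}.
The latter covers two standard mixed-precision settings, as we show in Section~\ref{pf:mixed}.

\begin{corollary}\label{cor:mixed}
Let $(\mathbb H,\F,s)$ be $(\text{float16},\text{float32},16)$ or $(\text{float32},\text{float64},32)$, where each format stands for its set of finite values.
Every nondecreasing $f:\mathbb H\to\mathbb H$ is a transfer in $\F$.
Every $f:\mathbb H\to\mathbb H$, monotone or not, is a composition of transfers in $\F$ and $s$ absolute values.
\end{corollary}

\subsection{Capacity of Width-One Networks}\label{sec:width}

In exact arithmetic, a width-one identity network is affine, and a width-one $\relu$ network is an affine function clipped to an interval.
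Both therefore have bounded capacity.
With rounding, the capacity grows exponentially with the precision.
The proof of the next theorem is in Section~\ref{pf:width}.

\begin{theorem}\label{thm:width}
Suppose that $p\le2^{q-1}-10$, as in bfloat16, float32, and float64. Then
\begin{align*}
(p-6)2^{p+1}&\le\kappa(\Id)\le(p+3)2^{p+1}+2,\\
(p-6)2^{p}&\le\kappa(\relu)\le(p+5)2^{p}+1.
\end{align*}
The lower bounds hold even if all weights are required to equal one.
\end{theorem}

\section{Additional notations and definitions for proofs}

From now on we measure floats in units of $\omega$, so that they are integers.
Put $P=2^p$ and $K=\emax-\emin\ge2p+3$.
The nonzero elements of $\D$ are then the floats with $2^7P<|x|\le2^{K-2}P$.
We write
\[
U_k=\{x\in\F:|x|>2^kP\}.
\]
The \emph{right gap} and \emph{left gap} of $x$ are $x^+-x$ and $x-x^-$, where the outer gap of $\pm\Omega$ is read as $2^K$.
Both gaps of a point of $U_k$ are at least $2^k$.

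For $0\le j<K$, \emph{level $j$} consists of the two closed \emph{binades} $I_j=[2^jP,2^{j+1}P]\cap\F$ and $-I_j$.
If $I$ is either of them, the float $\min I+\alpha2^j$ has \emph{position} $\alpha\in\{0,\dots,P\}$, and we denote it by $(I,\alpha)$.
Positions increase to the right for both signs, and adjacent binades share an endpoint.
A tie is rounded to the even position.
We define three maps on $\F$.
\begin{itemize}
\item $R_k$ adds one to each position less than $P$ in level $k$.
\item $L_k$ subtracts one from each position greater than $0$ in level $k$.
\item $Q_k$ adds one to each odd position in level $k$.
\end{itemize}
Each map fixes all other floats.
Note that $R_k$ undoes $L_k$ except at position $0$ of level $k$, and $L_k$ undoes $R_k$ except at position $P$.

\begin{definition}[Safe point]
For $k\ge3$, let $b_k=\max\{3,k-p+2\}$.
A float $x$ is \emph{$k$-safe} if $|x|\ge2^{b_k}P$ and
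\[
|x|\ge2^{k-1}P\qquad\text{or}\qquad 2^jP\le|x|\le2^{j+1}P-2^{k-1}\ \text{ for some }j.
\]
\end{definition}

A $k$-safe point is $i$-safe for all $3\le i\le k$.
We say that a transfer \emph{fixes} a set $U$ if it is realized by a list of constants that also maps every point of $U$ to itself.
Negating all constants gives the \emph{mirror image} $x\mapsto-f(-x)$ of a transfer $f$.

\section{Technical lemmas on transferability}

\subsection{Shifting One Level}

\begin{lemma}\label{lem:shift}
Let $3\le k\le K-1$ and $h=2^{k-1}$. For every $k$-safe $x$,
\[
R_k(x)=(x\oplus h^+)\ominus h^-,\qquad L_k(x)=(x\ominus h^+)\oplus h^-.
\]
If in addition $x\ne-2^kP$, then $Q_k(x)=(x\ominus h^-)\oplus h$.
\end{lemma}

\begin{proof}
Put $\varepsilon=2^{b_k-3}$.
We have $0<h-h^-\le h^+-h=\varepsilon<h$ and $h\le\varepsilon P$.
Every $y\in\{x,x+h,x-h\}$ therefore satisfies $|y|>2^{b_k-1}P$.
If such a $y$ is a float, both its gaps are at least $4\varepsilon$, and so
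\begin{equation}\label{eq:snap}
\text{every real number within $\varepsilon$ of $y$ rounds to $y$.}
\end{equation}

Suppose first that $-2^kP\le x<2^kP$, so that $R_k(x)=x$.
By safety, for some $j\le k-1$ the number $x+h$ is a multiple of $2^j$ of magnitude at most $2^{j+1}P$.
(Take $j=k-1$ if $|x|\ge2^{k-1}P$.)
Hence it is a float, and \eqref{eq:snap} gives $x\oplus h^+=x+h$ and $(x+h)\ominus h^-=x$.

For any other $x$, the right gap is at least $2h$.
It equals $2h$ exactly when $R_k$ moves $x$.
In that case $h^-<h<h^+<2h$ gives $x\oplus h^+=x^+$ and $x^+\ominus h^-=x^+$.
Otherwise the right gap is at least $4h$, the left gap is at least $2h$, and both operations fix $x$.
This proves the formula for $R_k$, and the formula for $L_k$ is its mirror image.

For $Q_k$, suppose that $-2^kP<x\le2^kP$.
Then $x-h$ is a float as above, and the two operations give $x-h$ and $x$.
If instead $x\in U_k$, the subtraction fixes $x$.
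Adding $h$ then fixes $x$ if the right gap exceeds $2h$, and otherwise produces a tie, which is rounded to the even position.
\end{proof}

The next lemma is a version of the absorption argument in \cite{source}.

\begin{lemma}\label{lem:lone}
Let $3\le j\le K$ and $y,z\in\F\setminus U_j$.
Some transfer sends $y$ to $z$ and fixes $U_j$, with all partial sums for $y$ lying between $y$ and $z$.
\end{lemma}

\begin{proof}
It suffices to treat adjacent floats $y,z$. Their distance $g$ is at most $2^{j-1}$.
Add a constant with the sign of $z-y$, of magnitude $g$ if $g<2^{j-1}$ and of magnitude $g^-$ otherwise.
This magnitude lies in $(g/2,g]$ and is less than $2^{j-1}$, so the addition sends $y$ to $z$ and fixes $U_j$.
\end{proof}

\subsection{Moving One Point}

In this subsection, fix $7\le k\le K-1$ and write $b=b_k$ and $a_j=2^{k-1-j}+1$.
A \emph{cell} is a float in a level $j\in[b,k-1]$ whose position lies in $[a_j,P-a_j]$.
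Since $k-j\le p-2$, each binade of these levels contains
\begin{equation}\label{eq:cells}
P-2^{k-j}-1\ge P/2
\end{equation}
cells, one of which has position $P/2$.
Let $V_k$ be the set of cells in levels $b+1,\dots,k-2$.

\begin{lemma}\label{lem:cross}
Let $A$ be a set of floats, each lying in some level $i\in[b,k-1]$ at a position in $[a_i-1,P-a_i+1]$.
Let $I,I'$ be binades of levels $j,j'\in[b,k-1]$ with $\max I=\min I'$, and let $\alpha,\beta\in\{1,\dots,P-1\}$.
Suppose that the points of $A$ in level $j$ have positions at most $\alpha$, and those in level $j'$ have positions at least $\beta$.
Then
\[
L_j^{P-\alpha}\circ R_{j'}^{\beta}\circ R_j^{P-\alpha}\circ L_{j'}^{\beta}
\]
is a transfer on $A\cup U_k$.
It sends $(I,\alpha)$ to $(I',\beta)$ if $(I,\alpha)\in A$, and fixes every other point of $A\cup U_k$.
\end{lemma}

\begin{proof}
The two levels share only the points $t=\max I$ and $-t$.
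The point $t$ has position $P$ in level $j$ and position $0$ in level $j'$, and the reverse holds for $-t$.
No point of $A$ is an endpoint of a binade.

The map $L_{j'}^\beta$ translates the points of level $j'$ to positions in $[0,P)$, where $R_j$ does not move them.
Next, $R_j^{P-\alpha}$ translates the points of level $j$ to positions in $(0,P]$, and only $(I,\alpha)$ arrives at $t$.
Then $R_{j'}^\beta$ restores the points that started in level $j'$ and carries anything at $t$ to $(I',\beta)$.
Finally, $L_j^{P-\alpha}$ restores the remaining points of level $j$.

The moving points stay in levels $j$ and $j'$, so they are always $j$-safe and $j'$-safe.
All other points of $A\cup U_k$ are stationary and $k$-safe.
Hence Lemma~\ref{lem:shift} applies at every step.
\end{proof}

\begin{lemma}\label{lem:core}
Let $V$ be $V_k\cup\{2^kP\}$ or $V_k\cup\{-2^kP\}$.
Every nondecreasing map from a subset of $V$ to $V$ is a transfer that fixes $U_k$.
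\end{lemma}

\begin{proof}
All transfers in this proof fix $U_k$.

\emph{Step 1: advancing all cells.}
Let $A$ be a set of cells containing neither the largest positive cell nor the largest negative cell.
We claim that sending each point of $A$ to the next cell on its right is a transfer.
For each pair $I,I'$ as in Lemma~\ref{lem:cross}, in any order, apply that lemma with $\alpha=P-a_j$ and $\beta=a_{j'}-1$.
Its hypotheses hold each time, because the occupied positions of every level $i$ remain in $[a_i-1,P-a_i]$.
Each point that was in the last cell of a binade is now just before the first cell of the next binade.
Applying each of $R_b,\dots,R_{k-1}$ once proves the claim; all points are $k$-safe during these shifts.
The mirror image moves sets of cells to the left.

\emph{Step 2: moving one point to its neighbor.}
Let $v<v'$ be consecutive in $V$.
We construct a transfer that sends $v$ to $v'$ and fixes the rest of $V$, including $v'$.

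Suppose that $v,v'\in V_k$ have the same sign.
A binade has fewer than $P$ cells, so at most $P/2$ applications of Step~1, all to the right or all to the left, bring $v$ to the last cell of a binade.
They bring $v'$ to the first cell of the next binade.
These applications are allowed on all of $V_k$: by \eqref{eq:cells}, levels $b$ and $k-1$ supply at least $P/2$ spare cells at both ends, for each sign.
Apply Lemma~\ref{lem:cross} with $\alpha=P-a_j$ and $\beta=a_{j'}$, and then move all cells back.
This has the required effect on $V_k$.

We must also protect the extra point of $V$.
Suppose that it is $2^kP$; the other case is symmetric.
Before the procedure just described, use a power of $L_{k-1}$ to move it to the first cell of $I_{k-1}$, and afterwards return it by the same power of $R_{k-1}$.
The binade $I_{k-1}$ has $P-3$ cells, so at least $P/2$ spare cells remain beyond this point.
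The procedure therefore applies to the enlarged set of cells and fixes the additional one.

Suppose that $v<0<v'$.
Lemma~\ref{lem:cross} moves $v$ to $(-I_b,P/2)$.
Lemma~\ref{lem:lone} with $j=b+1$ moves it on to $(I_b,P/2)$, and Lemma~\ref{lem:cross} moves it from there to $v'$.
Only levels $b$ and $b+1\le k-2$ are shifted, so the extra point is fixed.

If $v'=2^kP$, first use a power of $L_{k-1}$ to move $v'$ to $(I_{k-1},P/2)$.
Move $v$ to the same place by Lemma~\ref{lem:cross}, and apply $R_{k-1}^{P/2}$.
If $v=-2^kP$, apply $R_{k-1}^{P/2}$ and then use Lemma~\ref{lem:cross} to move $(-I_{k-1},P/2)$ to $v'$.

This covers every move to the right for both choices of $V$.
Taking mirror images gives every move to the left.

\emph{Step 3: arbitrary nondecreasing maps.}
Let $g$ be the given map.
Treat the points with $g(x)>x$ in decreasing order, moving each to $g(x)$ by Step~2.
When $x$ is treated, no other point is in $[x,g(x))$: the smaller points have not moved, and each larger point $z$ is at $\max\{z,g(z)\}\ge g(x)$.
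Thus only $x$ moves.
Then treat the points with $g(x)<x$ in increasing order.
When $x$ is treated, each smaller point $z$ is at $g(z)\le g(x)$ and each larger point is to the right of $x$, so again only $x$ moves.
\end{proof}

\subsection{Storing and Retrieving Sets}

A set $V_k$ spans fewer than $p$ levels, while the domain of a transfer may span almost all of them.
We sweep through the levels from the bottom, collecting points in a storage area that rises with the sweep.

For $7\le k\le K-2$, let $W_k$ consist of the floats in levels $j\in[b_{k+1}+1,k-2]$ with positions in $[2^{k+1-j},P-2^{k+1-j}]$.
Then $W_k=-W_k\subset V_k\cap V_{k+1}$.
Since $b_{k+2}\le b_{k+1}+1$, every point of $W_k$ is $(k+2)$-safe.
The set $W_k$ meets $\min\{k,p\}-5$ levels, all with $j\ge k-p+4$, so its positive half $W_k^+$ satisfies
\begin{equation}\label{eq:size}
|W_k^+|=\sum_j\bigl(P-2^{k+2-j}+1\bigr)>\bigl(\min\{k,p\}-\tfrac{11}2\bigr)P.
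\end{equation}

Put $N=2^{\lfloor(p-1)/2\rfloor}$ and $G=P/N$.
Then $G\ge2N$, and the positions of nonzero coarse floats are multiples of $G$.
We consider sets of three types:
\begin{itemize}
\item[(a)] subsets of $\D_+$;
\item[(b)] subsets of $\C$;
\item[(c)] sets obtained from a subset of $\C$ by replacing each element of the form $-2^iP$ by its predecessor.
\end{itemize}

\begin{lemma}\label{lem:store}
Let $7\le n\le K-2$, and let $A\subset\F\setminus U_{n+1}$ be of type (a), (b), or (c).
Let $f:A\to\mathbb R$ be nondecreasing with at most $(2p-11)P$ values.
There is a transfer $\lambda:A\to W_n$ such that $\lambda(x)=\lambda(x')$ if and only if $f(x)=f(x')$.
For type (a), it fixes $U_{n+1}$.
\end{lemma}

\begin{proof}
For $k\ge7$, the set $A\setminus U_{k+1}$ has at most $(k-6)P+1$ elements.
Together with \eqref{eq:size} and the bound on $|f(A)|$, this shows that $W_k$ has room for all values of $f$ on $A\setminus U_{k+1}$.

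If $0\in A$, first move it into $W_7^+$ by Lemma~\ref{lem:lone} with $j=7$.
We then run stages $k=7,\dots,n$, maintaining the following invariant at the start of stage $k$.
\begin{itemize}
\item The points of $A\setminus U_k$ are \emph{stored}: they have been sent into $W_k$, and two of them coincide exactly when they have the same value of $f$.
\item All other points are at their original places, except that for type (b) the point $-2^{k+1}P$ may be at any position in $[0,N]$ of $-I_k$.
\end{itemize}

Write $t=2^kP$.
To \emph{store} a point that has reached $t$ or $-t$, we map it and the previously stored points into $W_k$ in order, identifying exactly those with equal values of $f$.
All earlier steps preserve order and $f$ is nondecreasing, so this is a nondecreasing map.
By Lemma~\ref{lem:core}, it is a transfer that fixes $U_k$.
Stage $k$ consists of the following steps.
\begin{enumerate}
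\item If $-2t$ is occupied, apply $L_{k+1}$.
\item Repeat $P$ times: apply $L_k$; if $t$ is occupied, store that point; if $-2t$ is occupied, apply $L_{k+1}$.
\item Let $s$ be the number of applications of $L_{k+1}$ in this stage. Repeat $s$ times: apply $R_{k+1}$, apply $R_k^P$, and store the point at $-t$.
\item If $k<n$, move the stored points injectively from $W_k$ into $W_{k+1}$, using Lemma~\ref{lem:core} with index $k+1$.
\end{enumerate}
In steps 1--3, every point is in $W_k$ or has magnitude at least $t$ whenever a listed shift is applied.
All points are thus $(k+1)$-safe, and these shifts are transfers.

For type (a), we have $s=0$.
Step 2 brings the points of $(t,2t]$ to $t$ one at a time and stores them, and the whole stage fixes $U_{k+1}$.

For types (b) and (c), step 2 stores the positive points in the same way.
Meanwhile, the points of $[-2t,-t)$ reach $-2t$ one at a time and are taken into level $k+1$.
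There are $s\le N$ of them, and they end at positions $P-s,\dots,P-1$ of $-I_{k+1}$.
The points that began with $2t<|x|\le4t$ had positions at least $G>s$, apart from a possible point at $-4t$ in type (b), which stays in place.
The others are therefore translated by $s$ positions and do not reach position $0$.
So no collision occurs in level $k+1$, no point reaches $2t$, and level $k$ is empty after step 2.

Each repetition in step 3 returns one of the $s$ negative points to $-2t$, carries it to $-t$, and stores it.
The $s$ applications of $R_{k+1}$ also restore the other points of level $k+1$, except that a point at $-4t$ ends at position $s\le N$.
All unstored points now lie in $U_{k+1}$, so step 4 fixes them and establishes the invariant for $k+1$.
After stage $n$, every point is stored in $W_n$.
\end{proof}

For type (b), the displacement of $-4t$ prevents us from simply reversing the shifts.
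We avoid this by reversing the construction for type (c) and correcting the result with ties.

\begin{lemma}\label{lem:retrieve}
Let $7\le n\le K-2$, and let $Y\subset\F\setminus U_{n+1}$ satisfy $|Y|\le(2p-11)P$.
Suppose that $Y$ is of type (a), or that $Y$ is of type (b) and $n=K-2$.
Then some transfer maps a subset of $W_n$ bijectively onto $Y$.
For type (a), it fixes $U_{n+1}$.
\end{lemma}

\begin{proof}
Obtain $\widetilde Y$ from $Y$ by replacing each element $-2^iP$ by its predecessor.
Apply the construction of Lemma~\ref{lem:store} to $\widetilde Y$ and the identity function.

We claim that each step can be undone by a transfer.
The applications of Lemma~\ref{lem:core} are injective, so the same lemma reverses them.
The move of $0$ is reversed by Lemma~\ref{lem:lone}.
Since $-2t,-4t\notin\widetilde Y$, step 1 does nothing, and the analysis above shows that the following points are unoccupied:
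\begin{itemize}
\item $t$ and $-2t$ before each $L_k$, and $2t$ and $-4t$ before each $L_{k+1}$;
\item $4t$ and $-2t$ before each $R_{k+1}$, and $2t$ and $-t$ before each $R_k$.
\end{itemize}
Thus each shift is undone by the opposite shift, which again acts on safe points.
Reversing stages $n,\dots,7$ and then the move of $0$ gives a bijective transfer from a subset of $W_n$ onto $\widetilde Y$.
The reversed stage $k$ fixes $U_{k+2}$, and for type (a) it fixes $U_{k+1}$.
This proves the lemma for type (a), where $\widetilde Y=Y$.

For type (b), consider each $y=-2^iP\in Y$, so that $8\le i\le K-2$.
Insert $Q_i$ immediately after the reversed stage $k=\max\{i-2,7\}$, with $Q_9$ preceding $Q_8$ if both occur.
At that moment, the stored points lie in $W_k$.
The other points lie in $U_k$, at their places in $\widetilde Y$ or, if already corrected, in $Y$.
Each of the latter has magnitude at least $2^{k+1}P$ or at most $2^{k+1}P-2^kG$.
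All points are therefore $(k+2)$-safe, hence $i$-safe.
As $y$ is unoccupied, Lemma~\ref{lem:shift} realizes $Q_i$ by a transfer.

The only occupied odd position of level $i$ is that of $y^-$.
So $Q_i$ sends $y^-$ to $y$ and changes nothing else.
Every later reversed stage has index at most $i-3$ and fixes $y\in U_{i-1}$.
The later maps $Q_{i'}$ and the final move to $0$ also fix $y$.
The resulting transfer has image $Y$.
\end{proof}

\section{Proofs of theorems and lemmas on necessary conditions}

\subsection{Proof of Theorem~\ref{thm:nec}}\label{pf:nec}

Put $M_2=2(p+3)P+1$ and $M_1=(p+5)P$.

\begin{lemma}\label{lem:count}
Let $c\in\F$ satisfy $2^{k-1}\le|c|<2^k$, and let $J_c=\F\setminus U_{k+1}$.
\begin{enumerate}
\item If $|c'|\le|c|$, adding $c'$ fixes $\F\setminus J_c$. It maps $J_c$ into itself, apart from possible overflow when $J_c=\F$.
\item The map $x\mapsto x\oplus c$ takes at most $M_2$ values on $J_c$, and at most $M_1$ values on each of $J_c\cap[0,\infty)$ and $J_c\cap(-\infty,0]$. Infinite values are included in these counts.
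\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is trivial if $J_c=\F$.
Otherwise, both gaps of every point of $U_{k+1}$, and the outer gaps of $\pm2^{k+1}P$, exceed $2|c'|$.
The claim follows from this and monotonicity.

For the second claim, assume by symmetry that $c>0$.
Each half-open interval between consecutive powers of two contains at most $P$ floats.
Hence $J_c$ contains at most $(p+3)P$ inputs less than $-2^{k-2}$.
The other inputs have results in $[2^{k-2},2^{k+1}P]$, which gives at most $(p+3)P+1$ values.
(If overflow occurs, $2^{k+1}P$ is not a float, and we count $\infty$ in its place.)
This proves the bounds for $J_c$ and for its nonnegative part.
Inputs in $[-2^{k-2},0]$ have results in $[2^{k-2},2^k)$, which contains at most $2P$ floats.
This proves the bound for the nonpositive part.
\end{proof}

Let $f$ be a transfer other than the identity, and let $c$ be a constant of largest magnitude in a list realizing it.
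No partial sum overflows, since $f$ is finite.
By the first part of Lemma~\ref{lem:count}, all moved points and their images lie in $J_c$.
Hence $X\cap[-\mu,\mu]\subset J_c$, and these points are still in $J_c$ when $c$ is added.
After that addition they take at most $M_2$ values, and later additions cannot increase this number. \qed

\subsection{Proof of Lemma~\ref{lem:jam}}\label{pf:jam}

Let $u\in\{1,2^7\}$ and $t=2Pu$.
We first observe that
\begin{equation}\label{eq:four}
\text{for $y\ge t$, two of $y,\ y+u,\ y+2u,\ y+3u$ round to the same value.}
\end{equation}
Otherwise the two middle results would be finite floats greater than $t$.
The reals rounding to them would form two disjoint intervals, each of length at least $2u$, inside $[y,y+3u]$. This is impossible.

For the first assertion, take $u=1$.
Adding a float to four consecutive integers gives four consecutive integers before rounding.
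If these lie in $[-t,t]$, the addition is exact.
Otherwise, by symmetry, assume that the largest exceeds $t$.
Then either they include $t$ and $t+1$, which both round to $t$, or \eqref{eq:four} applies.
By induction, every addition in an injective transfer is exact.

For the second assertion, take $u=2^7$ and
\[
Z=\pm\{t-3u,\ t-2u,\ t-u,\ t,\ 2t-2u,\ 2t\}\subset\D.
\]
Consider adding $c>0$; negative constants are symmetric.
\begin{itemize}
\item If $c<u/2$, every point of $Z$ is fixed.
\item If $u/2\le c\le u$, both $t-u$ and $t$ are sent to $t$.
\item If $u<c\le2u$, both $2t-2u$ and $2t$ are sent to $2t$.
\item If $2u<c<3u$, both $t-u$ and $t$ are sent to $t+2u$.
\item If $c\ge3u$, two points merge by \eqref{eq:four}.
\end{itemize}
Thus the first addition that moves any point of $Z$ destroys injectivity. \qed

\section{Proofs of theorems on sufficient conditions and width-one networks}

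\subsection{Proof of Theorems~\ref{thm:suf} and~\ref{thm:signed}}\label{pf:suf}

For Theorem~\ref{thm:signed}, take $n=K-2$ and $A=X$.
Lemma~\ref{lem:store} gives $\lambda:A\to W_n$, and Lemma~\ref{lem:retrieve} gives a bijective transfer $\rho$ from a subset of $W_n$ onto $f(A)$.
The map
\[
g:\lambda(x)\mapsto\rho^{-1}(f(x))
\]
is well defined and increasing between subsets of $V_n$.
It is a transfer by Lemma~\ref{lem:core}, so $f=\rho\circ g\circ\lambda$ is a transfer.

For Theorem~\ref{thm:suf}, we may assume that $f$ is not the identity.
Choose $n$ with $2^nP<\mu\le2^{n+1}P$, so that $7\le n\le K-3$, and put $A=X\setminus U_{n+1}$.
Then $f(A)\subset\D_+\setminus U_{n+1}$, and $f$ is the identity on $X\cap U_{n+1}$.
At most $P$ points of $A$ exceed $\mu$, so
\[
|f(A)|\le r(f)+P\le(2p-11)P.
\]
Construct $\lambda$, $g$, and $\rho$ as above.
Since $A$ and $f(A)$ are of type (a), all three transfers fix $U_{n+1}$.
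Their composition therefore equals $f$ on all of $X$. \qed

\subsection{Proof of Corollary~\ref{cor:mixed}}\label{pf:mixed}

In the two cases, $\lfloor(p-1)/2\rfloor$ equals $11$ and $25$, while $\mathbb H$ has $10$ and $23$ mantissa bits.
Comparing the exponent ranges then gives $\mathbb H\subset\C$.
Also $|\mathbb H|\le2^s\le(p-6)2^{p+1}$, so the first assertion follows from Theorem~\ref{thm:signed}.

For the second assertion, we use the usual sawtooth obtained by repeated folding.
Define real functions by $\Lambda_0(y)=y$ and $\Lambda_\ell(y)=|\Lambda_{\ell-1}(y)-2^{s-\ell}|$.
Then $\Lambda_s$ maps $(i-1,i)$ onto $(0,1)$ for each $i=1,\dots,2^s$.
List $\mathbb H$ as $x_1<x_2<\cdots$, and fix a strictly increasing $\theta:\mathbb H\to(0,1)$.
Choose $y_i\in(i-1,i)$ with $\Lambda_s(y_i)=\theta(f(x_i))$, and put $u_{\ell,i}=\Lambda_{\ell-1}(y_i)-2^{s-\ell}$.

The set $\C$ has more than $2^s$ positive elements, so for each $\ell$ there is an odd, strictly increasing map $\psi_\ell$ from $\{\pm u_{\ell,i}\}_i$ to $\C$.
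The maps
\[
x_i\mapsto\psi_1(u_{1,i}),\qquad
|\psi_\ell(u_{\ell,i})|\mapsto\psi_{\ell+1}(u_{\ell+1,i})\quad(\ell<s),\qquad
|\psi_s(u_{s,i})|\mapsto f(x_i)
\]
are well defined and nondecreasing.
They are transfers by Theorem~\ref{thm:signed}, and alternating them with absolute values gives $f$. \qed

\subsection{Proof of Theorem~\ref{thm:width}}\label{pf:width}

The assumption gives $K\ge2p+17$, so $\D$ has $(K-9)P\ge(2p+8)P$ positive elements.

\emph{Lower bounds.}
A transfer is a width-one identity network with unit weights, so Theorem~\ref{thm:suf} gives the bound for $\Id$.
For at most $(p-6)P$ points, \eqref{eq:size} allows us to run the proof of Theorem~\ref{thm:suf} with $W_k^+$ in place of $W_k$.
Lemma~\ref{lem:core} then needs only moves between positive points.
These are built from the formulas of Lemma~\ref{lem:shift}, whose partial sums keep the sign of the input.
The moves from and to $0$ stay nonnegative by Lemma~\ref{lem:lone}.
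Thus all partial sums are nonnegative, and inserting $\relu$ between the additions changes nothing.

\emph{Upper bounds.}
Let $M=M_2$ for $\Id$ and $M=M_1$ for $\relu$.
Let $x_1<\dots<x_{M+1}$ be the smallest positive elements of $\D$, and put $x_{M+2}=2x_{M+1}$.
This point belongs to $\D$ because $M+1+P\le(2p+8)P$.
Suppose that a network fixes $x_1,\dots,x_{M+1}$ and sends $x_{M+2}$ to $x_{M+1}^+$.
After every operation, the current values $z_1,\dots,z_{M+2}$ must be distinct and different from NaN.
In particular, no weight is zero.

We show by induction over the operations that $z_{M+1}$ and $z_{M+2}$ have the same sign, that
\[
|z_i|\le|z_{M+1}|\le|z_{M+2}|\qquad(i\le M),
\]
and that only multiplications change $z_{M+1}$ or $z_{M+2}$.
Together with distinctness, the first two properties imply that $z_{M+1}$ is finite.

A multiplication preserves these properties.
Consider the addition of a bias $c\ne0$.
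If $z_{M+1}\in J_c$, then $J_c$ contains $z_1,\dots,z_{M+1}$, and for $\relu$ these values are all nonnegative or all nonpositive.
Two of them would merge by Lemma~\ref{lem:count}.
Hence $z_{M+1}\notin J_c$, and by the same lemma the addition fixes the last two values and preserves the inequalities.
When $\relu$ is applied, the last two values must be positive, since otherwise they would merge.
So $\relu$ fixes them, and it does not increase the magnitude of the others.
This completes the induction.

The last two values are therefore obtained from $x_{M+1}$ and $2x_{M+1}$ by the same sequence of rounded multiplications.
None of these overflows, because the outputs are finite.
None underflows, because $[-|z_{M+1}|,|z_{M+1}|]$ always contains at least $M+1>2P+1$ floats, so $|z_{M+1}|$ exceeds the smallest normal number.
In this range, rounding commutes with doubling.
The output at $x_{M+2}$ is thus $2x_{M+1}\ne x_{M+1}^+$, a contradiction.
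These $M+2$ data points extend to a nondecreasing function on any larger subset of $\D_+$, so the capacity is at most $M+1$. \qed

\begin{thebibliography}{99}

\bibitem{aizenstat}
A.~Ya. A\u{\i}zen\v{s}tat.
The defining relations of the endomorphism semigroup of a finite linearly ordered set.
\emph{Sibirsk. Mat. \v{Z}.}, 3, 1962.

\bibitem{foerster}
J.~Foerster.
Nonlinear computation in deep linear networks.
OpenAI blog, 2017.

\bibitem{howie}
J.~M. Howie.
Products of idempotents in certain semigroups of transformations.
\emph{Proc. Edinburgh Math. Soc.}, 17, 1971.

\bibitem{cav25}
G.~Hwang, W.~Lee, Y.~Park, S.~Park, and F.~Saad.
Floating-point neural networks are provably robust universal approximators.
In \emph{CAV}, 2025. arXiv:2506.16065.

\bibitem{icml25}
G.~Hwang, Y.~Park, W.~Lee, and S.~Park.
Floating-point neural networks can represent almost all floating-point functions.
In \emph{ICML}, PMLR 267:26412--26432, 2025.

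\bibitem{murphy}
T.~Murphy VII.
GradIEEEnt half decent.
In \emph{SIGBOVIK}, 2023.

\bibitem{ad26}
S.~Park, Y.~Park, and G.~Hwang.
Floating-point networks with automatic differentiation can represent almost all floating-point functions and their gradients.
In \emph{ICML}, 2026. arXiv:2605.01702.

\bibitem{width26}
S.~Park, Y.~Park, and G.~Hwang.
On minimum depth and width of floating-point neural networks for representing floating-point functions.
In \emph{ICML}, 2026.

\bibitem{relu24}
Y.~Park, G.~Hwang, W.~Lee, and S.~Park.
Expressive power of ReLU and step networks under floating-point operations.
\emph{Neural Networks}, 2024. arXiv:2401.15121.

\bibitem{source}
Y.~Park, G.~Hwang, W.~Lee, and S.~Park.
Expressive power of floating-point neural networks with arbitrary reduction orders and inexact activation implementations.
arXiv:2605.28704, 2026.

\bibitem{rump}
S.~M. Rump, T.~Ogita, and S.~Oishi.
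Accurate floating-point summation part I: Faithful rounding.
\emph{SIAM J. Sci. Comput.}, 31(1), 2008.

\end{thebibliography}

\end{document}
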